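\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\df}[1]{\textbf{\emph{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HB}{\hfill$\Box$}
\newcommand{\Proof}{\noindent\textbf{Proof.}\ }
\newcommand{\ProofOf}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{Sequential mechanisms for public projects: exact budget balance and
exponentially small loss under unknown i.i.d.\ priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
No Groves mechanism for the public project problem is budget balanced, and the
classical Bayesian remedy needs the distribution of the types. We show that
for i.i.d.\ types the cost of not knowing this distribution is exponentially
small in the number $n$ of players. For types in $[0,b]$ we give one explicit
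Groves mechanism whose expected deficit is at most $2n^2 2^{-n}b$ in absolute
value under every i.i.d.\ prior. It yields an exactly budget balanced
sequential mechanism in which truth-telling is optimal for all players but the
first. If the first player regards the other types as conditionally i.i.d., he
can gain at most $8n^3 2^{-n}b$ by lying. In a randomized variant, rational
play under such a belief, correct or not, loses an exponentially small amount
of welfare at every type profile. The rate $2^{-n}$ of the deficit and of the
gain from lying is optimal for direct mechanisms with the efficient decision
rule. In contrast, every feasible dominant strategy mechanism loses an inverse
polynomial amount of welfare under some i.i.d.\ prior.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A group of players has to decide whether to carry out a public project, and
each of them knows only his own value for it. Groves mechanisms
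\cite{Cla71,Gro73} make truth-telling a dominant strategy and select the
efficient decision. However, their taxes cannot always sum to zero
\cite{GL79}. For the pivotal mechanism the expected amount of money that leaves
the group can grow with the number of players \cite{GKL76}, and no feasible
Groves mechanism improves on it at all type profiles \cite{ACGM08}.

Apt and Est\'evez-Fern\'andez \cite{AE09} asked whether a group without a
central authority can do better by announcing the types one after another. They
found strategies that lower the taxes of the pivotal mechanism. These
strategies are optimal for a player who disregards the effect of his
announcement on the later ones. As noted in \cite[Section~5]{AE09}, a player
who takes this effect into account can profit by deviating. Moreover, the
budget is balanced only if the order of the players suits their types.

Cr\'emer and Riordan \cite{CR85} obtained exact budget balance with fully
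rational players. In their mechanism the first player covers the deficit, and
the taxes are chosen so that he cannot influence its expected value. But these
taxes are computed from the distribution of the types, and a group without a
central authority is unlikely to have an agreed distribution at hand.

This leads to the question studied here. Suppose that the players only announce
their types, that they anticipate each other's reactions, that the budget must
be balanced exactly, and that the rules may not refer to a prior. How close to
the maximal social welfare can they get?

\subsection{Contributions}

We show that they can get exponentially close, provided that the first player
regards the types of the others as independent draws from one distribution. He
need not know this distribution, and it may be arbitrary. Let there be $n$
players with types in $[0,b]$.

We construct an anonymous Groves mechanism, the \df{replica mechanism}, whose
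expected deficit is at most $2n^2 2^{-n}b$ in absolute value under all i.i.d.\
priors simultaneously (Theorem~\ref{thm:replica}). When the first player covers
its deficit, the budget is balanced, truth-telling remains optimal for the
others, and he can gain at most $8n^3 2^{-n}b$ by lying. The same bound holds
for the expected loss of welfare (Theorem~\ref{thm:seq}). For $50$ players it
is less than $10^{-9}b$. After adding a rarely used lottery, the other players
have unique rational strategies and the loss is $O(n^{5/3}2^{-n/3}b)$ at
\emph{every} type profile, even if the belief of the first player is wrong
(Theorem~\ref{thm:expost}).

We also prove two lower bounds. Among direct mechanisms with the efficient
decision rule the rate $2^{-n}$ is optimal, both for the expected deficit and
for the gain from lying (Theorem~\ref{thm:lower}). Further, every feasible
mechanism in dominant strategies has an inverse polynomial expected loss under
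a fixed i.i.d.\ prior, even if it is randomized and designed for that prior
(Theorem~\ref{thm:dsic}). So relaxing dominance for a single player gives an
exponential improvement, and no prior is needed to obtain it.

Finally, exponential bounds persist for two classes of independent but
non-identical distributions (Theorem~\ref{thm:beliefs}) and for a choice among
any fixed number of alternatives (Theorem~\ref{thm:many}). They fail if the
number of alternatives is unrestricted.

\subsection{Related work}

The expected revenue of the pivotal mechanism in large populations was studied
by Green, Kohlberg and Laffont \cite{GKL76} and by Rob \cite{Rob82}. In
\cite{GKL76} it is shown, for particular distributions, that the revenue grows
like $\sqrt n$, and that best responses converge to the truth when it is
rebated. Bailey \cite{Bai97} proposed rebates computed from the announcements
of the other players. We are not aware of an earlier prior-free mechanism for
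public projects whose expected deficit is exponentially small uniformly over
the i.i.d.\ priors.

Most later work on redistribution concerns the worst type profile. For the
assignment of a fixed number of identical objects exponentially small losses
were obtained in \cite{GC09,Mou09}. For public projects, Naroditskiy et al.\
\cite{NGDPJ12} proposed to replace the missing type of a player by one sampled
from the other announcements. Guo \cite{Guo26} iterated this correction and
obtained a feasible Groves mechanism that always retains a fraction
$1-O(1/\log\log n)$ of the welfare. His proof uses a trigonometric
representation of the welfare and complex analysis. We share with these papers
the idea of resampling, and with \cite{Guo26} the passage to exponentials. Our
objective, weights and main inequality are different. Mechanisms that balance
the budget by ignoring some players are analyzed in \cite{GL79,NS16}.

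With a known independent prior, efficiency and budget balance are compatible
with Bayesian incentives \cite{AGV79,Arr79}. The device of letting only the
first player be Bayesian is due to \cite{CR85}. Choi and Kim \cite{CK99}
dispense with the designer's knowledge of the prior by relying on the players'
knowledge of it. Here nobody has to know or report a distribution. Measuring
the gain from lying against i.i.d.\ beliefs is the idea behind
strategy-proofness in the large \cite{AB19}.

In statistical terms, we estimate the expectation of a function of a sum of $n$
observations from $n-1$ observations. The link between such bias corrections
and polynomial approximation is developed in \cite{JH17}. Our main step applies
Carath\'eodory's lemma to the reciprocal of a function with positive real part,
a device known in geometric function theory, see, e.g., \cite{LZ82}.

\subsection{Plan of the paper}

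Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:seq} we reduce
the design of a sequential mechanism to a question about expected deficits, and
in Section~\ref{sec:public} we answer this question for the public project
problem. Section~\ref{sec:opt} contains the lower bounds and
Section~\ref{sec:ext} the extensions. Limitations and open problems are
discussed in Section~\ref{sec:conc}. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We use the terminology of \cite{AE09}. A \df{decision problem} consists of a
set $D$ of decisions, players $1,\ldots,n$ with $n\ge2$, type sets $\Theta_i$,
utility functions $v_i:D\times\Theta_i\to\mathbb R$, and a decision rule
$f:\Theta\to D$, where $\Theta:=\Theta_1\times\cdots\times\Theta_n$. Put
\[
S(\theta):=\max_{d\in D}\sum_{i=1}^n v_i(d,\theta_i).
\]
The rule $f$ is \df{efficient} if $f(\theta)$ always attains this maximum.

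A \df{direct mechanism} adds a tax function $t:\Theta\to\mathbb R^n$. If
$\theta'$ is announced, player $i$ of type $\theta_i$ gets the \df{final
utility} $v_i(f(\theta'),\theta_i)+t_i(\theta')$. The \df{social welfare} is
the sum of the final utilities, and the \df{deficit} is
$\Delta(\theta'):=\sum_i t_i(\theta')$. The mechanism is \df{feasible} if
always $\Delta\le0$, \df{budget balanced} if always $\Delta=0$, and
\df{incentive compatible} if the true type is a best announcement whatever the
others announce. Players maximize expected final utility, and all functions are
assumed to be measurable.

A \df{Groves mechanism} has an efficient rule $f$ and taxes
\[
t_i(\theta)=\sum_{j\ne i}v_j(f(\theta),\theta_j)+h_i(\theta_{-i}).
\]
If player $i$ announces $a$ and the others announce $\theta_{-i}$, his final
utility is
\begin{equation}\label{eq:groves}
\sum_{j=1}^n v_j(f(a,\theta_{-i}),\theta_j)+h_i(\theta_{-i}).
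\end{equation}
This is maximal for $a=\theta_i$, so the mechanism is incentive compatible. Its
deficit is
\begin{equation}\label{eq:deficit}
\Delta(\theta)=(n-1)S(\theta)+\sum_{i=1}^n h_i(\theta_{-i}).
\end{equation}
The \df{pivotal mechanism} has
$h_i(\theta_{-i})=-\max_d\sum_{j\ne i}v_j(d,\theta_j)$.

\paragraph{Public project problem}
Here $D=\{0,1\}$, $\Theta_i=[0,b]$, the project has a cost $c\in(0,nb)$, and
$v_i(d,\theta_i):=d(\theta_i-\frac cn)$. The efficient rule is $f(\theta)=1$
iff $\sum_i\theta_i\ge c$. Hence
\[
S(\theta)=\psi(\theta_1+\cdots+\theta_n),\qquad\text{where }
\psi(x):=\max(x-c,0).
\]
In \cite{AE09} $b=c$. We also allow, for instance, a cost proportional to $n$.
Note that if a single player announces $a$ instead of $\theta_i$, then the
decision changes only when $|\sum_j\theta_j-c|\le|a-\theta_i|$. So
\begin{equation}\label{eq:lie}
S(\theta)-\sum_{j=1}^n v_j(f(a,\theta_{-i}),\theta_j)\le|a-\theta_i|.
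\end{equation}

We write $\E_F$ for the expectation when the types are independent with a
common distribution $F$, and $[u^n]g$ for the coefficient of $u^n$ in a power
series $g$. We need three classical results, see \cite{Dur83} for the first and
\cite{Riv90} for the other two.

\medskip\noindent\textbf{Carath\'eodory's Lemma}
If $g$ is analytic and has positive real part in the open unit disc, and
$g(0)=1$, then $|[u^n]g|\le2$ for all $n\ge1$.

\medskip\noindent\textbf{Markov's Inequality}
If $P$ is a real polynomial of degree at most $n$, then
$\max_{[0,1]}|P'|\le2n^2\max_{[0,1]}|P|$.

\medskip\noindent\textbf{Chebyshev's Theorem}
If $P$ is a real polynomial of degree $n\ge1$ with leading coefficient $A$,
then $\max_{[0,1]}|P|\ge2^{1-2n}|A|$.

\section{Sequential decision problems}\label{sec:seq}

In the sequential version of a direct mechanism the players announce their
types publicly, one at a time. We number them in the order in which they move.
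A \df{strategy} of player $i$ selects an announcement given his type and the
earlier announcements. As in \cite{AE09}, it is \df{optimal} if this
announcement is a best response to the earlier announcements and to every fixed
vector of later ones. Truthful players do not react to what they hear. So if
truth-telling is optimal for player $i$ and the later players are truthful,
then it is a best response for him after every history, whatever he believes.

Given a Groves mechanism $t$ with deficit $\Delta$, its \df{balanced version}
is the sequential mechanism with the same decision rule and the taxes
\[
(t_1-\Delta,\;t_2,\ldots,t_n).
\]
This is the scheme of \cite{CR85}. It is budget balanced, and by
(\ref{eq:groves}) truth-telling is optimal for players $2,\ldots,n$. It remains
to analyze player~1, assuming that the others are truthful.

A \df{belief} of player~1 is a distribution of $\theta_{-1}$. It may depend on
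his type in any way. When all type sets are equal, we call a belief
\df{conditionally i.i.d.} if it is a mixture of the product distributions
$F^{n-1}$. So the player may be uncertain about $F$, and the types may be
correlated through this uncertainty. We call a belief \df{$\varepsilon$-flat}
if under it
\[
|\E\Delta(a,\theta_{-1})-\E\Delta(a',\theta_{-1})|\le\varepsilon
\qquad\text{for all }a,a'\in\Theta_1.
\]
An announcement of player~1 is \df{sensible} if his expected final utility from
it is at least that from the truth. In particular, every best response is
sensible.

\begin{lemma}\label{lem:flat}
Consider the balanced version of a Groves mechanism, with players $2,\ldots,n$
truthful. If the belief of player~1 is $\varepsilon$-flat, then he gains at
most $\varepsilon$ by lying, and after each sensible announcement the expected
social welfare is at least $\E S(\theta)-\varepsilon$. The expectations refer
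to his belief.
\end{lemma}

\Proof
By budget balance, the expected social welfare after the announcement $a$ is
$\E S(\theta)-L(a)$, where
$L(a):=\E[S(\theta)-\sum_j v_j(f(a,\theta_{-1}),\theta_j)]\ge0$. By
(\ref{eq:groves}) the gain from announcing $a$ instead of $\theta_1$ is
\[
-L(a)+\E\Delta(\theta_1,\theta_{-1})-\E\Delta(a,\theta_{-1})
\le\varepsilon-L(a).
\]
Both claims follow.
\HB

\medskip
For a single prior a small expected deficit says nothing about flatness. The
situation changes when the bound holds for all i.i.d.\ priors.

\begin{lemma}\label{lem:markov}
Suppose that all type sets are equal, $\Delta$ is bounded and symmetric, and
$|\E_F\Delta|\le\delta$ for all $F$. Then every conditionally i.i.d.\ belief is
$4n\delta$-flat.
\end{lemma}

\Proof
Fix $F$ and $a$. Let $F_\lambda$ yield $a$ with probability $\lambda$ and a
draw from $F$ otherwise. Then $P(\lambda):=\E_{F_\lambda}\Delta$ is a
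polynomial of degree at most $n$, and $|P|\le\delta$ on $[0,1]$. By symmetry
$P'(0)=n(\E_F\Delta(a,\theta_{-1})-\E_F\Delta)$. Markov's Inequality gives
$|\E_F\Delta(a,\theta_{-1})-\E_F\Delta|\le2n\delta$. So $F^{n-1}$ is
$4n\delta$-flat, and this property is preserved by mixtures.
\HB

\section{Public project problem}\label{sec:public}

In view of (\ref{eq:deficit}) we need to estimate $\E_FS$ from $n-1$ types,
with a very small bias and without knowing $F$. To this end we consider
fictitious societies of size $n$ in which some players are absent and others
are replicated. Let $W$ be the set of vectors $w=(w_1,\ldots,w_n)$ of
nonnegative integers with sum $n$. The society with $w_j$ copies of each
player $j$ has the maximal welfare $\psi(w\cdot\theta)$, where
$w\cdot\theta:=\sum_jw_j\theta_j$. Let $z(w)$ be the number of zeros in $w$,
and put
\[
\kappa(w):=\Bigl(-\frac12\Bigr)^{z(w)}\binom{n}{z(w)}^{-1},
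\qquad
\hat S_i(\theta_{-i}):=-\sum_{w\in W:\,w_i=0}\frac{n}{z(w)}\,
\kappa(w)\,\psi(w\cdot\theta).
\]
The \df{replica mechanism} is the Groves mechanism with
$h_i:=-\frac{n-1}{n}\hat S_i$. It treats the players symmetrically and does not
depend on $b$. Each $w$ occurs in $z(w)$ of the sums $\hat S_i$, and the only
$w$ without zeros is $(1,\ldots,1)$. So by (\ref{eq:deficit})
\begin{equation}\label{eq:replica}
\Delta(\theta)=(n-1)\sum_{w\in W}\kappa(w)\,\psi(w\cdot\theta).
\end{equation}

\begin{theorem}\label{thm:replica}
Consider the replica mechanism for the public project problem.
\begin{enumerate}
\item For every distribution $F$ on $[0,b]$ we have
$|\E_F\Delta|\le 2n^2\,2^{-n}b$.
\item There is an absolute constant $C$ such that
$|t_i(\theta)|\le C\sqrt n\,b$ and $|\Delta(\theta)|\le Cnb$ for all $i$ and
all $\theta\in\Theta$.
\end{enumerate}
\end{theorem}

Part $(ii)$, proved in the Appendix, shows that the small bias is not bought
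with exponentially large taxes. Part $(i)$ rests on a property of the
polynomial
\[
K(Z_1,\ldots,Z_n):=\sum_{w\in W}\kappa(w)\,Z_1^{w_1}\cdots Z_n^{w_n}.
\]

\begin{lemma}\label{lem:key}
If $Z_1,\ldots,Z_n$ are i.i.d.\ complex random variables of modulus $1$, then
$|\E K(Z_1,\ldots,Z_n)|\le2^{1-n}$.
\end{lemma}

\Proof
For $|u|<1$ let $M(u):=\sum_{j\ge1}\E[Z_1^j]u^j$. Fix a set of $k$ players. The
sum of $\E[Z_1^{w_1}\cdots Z_n^{w_n}]$ over the vectors $w\in W$ that are
positive exactly on this set is $[u^n]M^k$. There are $\binom nk$ such sets,
and $[u^n]M^k=0$ for $k=0$ and for $k>n$. Hence
\[
\E K=\sum_{k=1}^n\Bigl(-\frac12\Bigr)^{n-k}[u^n]M^k
=\Bigl(-\frac12\Bigr)^{n}[u^n]\frac1{1+2M}.
\]
The function
\[
1+2M(u)=\E\,\frac{1+uZ_1}{1-uZ_1}
\]
has positive real part in the unit disc and equals $1$ at $0$. The same is then
true of its reciprocal, and Carath\'eodory's Lemma applies.
\HB

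\ProofOf{Theorem \ref{thm:replica}$(i)$}
Let $T$ be the function of period $4nb$ with $T(y)=\max(nb-|y|,0)$ for
$|y|\le2nb$. Its Fourier coefficients are
$\frac{nb}{4}\bigl(\frac{\sin(\pi k/4)}{\pi k/4}\bigr)^2$, $k\in\mathbb Z$.
They are nonnegative and sum to $T(0)=nb$. For $x\in[0,nb]$ we have
$\psi(x)=T(x-c-nb)$. So on this interval
\begin{equation}\label{eq:fourier}
\psi(x)=\sum_{k\in\mathbb Z}a_ke^{\ii\omega_kx},\quad
\omega_k:=\frac{\pi k}{2nb},\quad
\sum_k|a_k|=nb,\quad |a_k|\le\frac{4nb}{\pi^2k^2}\ \ (k\neq0).
\end{equation}
Since $w\cdot\theta\in[0,nb]$ for all $w\in W$, (\ref{eq:replica}) yields
\begin{equation}\label{eq:DK}
\Delta(\theta)=(n-1)\sum_ka_k\,
K(e^{\ii\omega_k\theta_1},\ldots,e^{\ii\omega_k\theta_n}).
\end{equation}
By Lemma~\ref{lem:key}, $|\E_F\Delta|\le(n-1)\,nb\,2^{1-n}$.
\HB

\medskip
Lemmas~\ref{lem:flat} and~\ref{lem:markov} now give the following result.

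\begin{theorem}\label{thm:seq}
Let $\varepsilon_n:=8n^3\,2^{-n}b$. The balanced version of the replica
mechanism has the following properties.
\begin{enumerate}
\item It is budget balanced, and truth-telling is optimal for players
$2,\ldots,n$.
\item Suppose that these players are truthful and that player~1 holds a
conditionally i.i.d.\ belief. Then he gains at most $\varepsilon_n$ by lying.
After each sensible announcement the expected social welfare, under his belief,
is at least $\E S(\theta)-\varepsilon_n$.
\end{enumerate}
\end{theorem}

As the replica mechanism is symmetric, any player can move first, and the order
may be drawn at random. If the announcements are simultaneous, one can instead
charge $\Delta/n$ to each player. By the same argument no player with a
conditionally i.i.d.\ belief then gains more than $\varepsilon_n/n$ by lying
while the others are truthful.

\begin{example}
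Let $n=3$ and $b=c=300$. If the other two players announce $x$ and $y$, then
\[
h_i(x,y)=-\tfrac13\bigl(\psi(2x+y)+\psi(x+2y)\bigr)
+\tfrac1{12}\bigl(\psi(3x)+\psi(3y)\bigr).
\]
Table~\ref{tab:ex} lists the taxes for three truthful players who move in the
order A, B, C. The project takes place and $S(\theta)=20$. The social welfare
is $-20$ in the pivotal mechanism and $20$ in the balanced version of the
replica mechanism. The example only illustrates the definitions, since the
bound $\varepsilon_n$ says nothing for such a small $n$.
\HB
\end{example}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
player & type & pivotal tax & replica tax & balanced version\\\hline
A & $160$ & $-40$ & $-35$ & $-15$\\\hline
B & $40$ & $0$ & $20$ & $20$\\\hline
C & $120$ & $0$ & $-5$ & $-5$\\\hline
\end{tabular}
\medskip
\caption{Taxes in three mechanisms}\label{tab:ex}
\end{table}

Theorem~\ref{thm:seq} has two weaknesses. The welfare is evaluated under the
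belief of player~1, which may be wrong. Also, the later players have optimal
strategies other than truth-telling, such as those of \cite{AE09}, and using
them would change the incentives of their predecessors. Both weaknesses
disappear once the incentives are made strict, for which we use the familiar
device of a random price.

Let $n\ge10$ and $\eta:=2n^{2/3}2^{-n/3}$, so that $\eta<1$. In the
\df{perturbed mechanism} the players make their announcements $\theta'$ as
before. Then, with probability $1-\eta$, the balanced version of the replica
mechanism is applied. Otherwise a player $k$ and a price $p\in[0,b]$ are drawn
uniformly, and the project takes place iff $\theta'_k\ge p$. If it does,
player $k$ receives $\frac cn-p$ from the other players in equal shares. If it
does not, there are no taxes. The budget is balanced for every outcome of this
lottery.

\begin{theorem}\label{thm:expost}
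Consider the perturbed mechanism with $n\ge10$.
\begin{enumerate}
\item Suppose that each player $i\ge2$, after every history, plays a best
response to the strategies of the later players under some belief about their
types. Then players $2,\ldots,n$ always tell the truth. Conversely, their
truthful strategies have this property for all beliefs.
\item If, in addition, player~1 holds a conditionally i.i.d.\ belief and makes
a sensible announcement, then for every $\theta\in\Theta$ the social welfare,
averaged only over the lottery, is at least
\[
S(\theta)-5\,n^{5/3}\,2^{-n/3}\,b .
\]
\end{enumerate}
\end{theorem}

\Proof
Fix the announcements of the players other than $i$. In the random price branch
the announcement $a$ of player $i$ matters only if $k=i$. This event
contributes to his expected final utility the amount
\begin{equation}\label{eq:strict}
\frac{\eta}{nb}\int_0^a(\theta_i-p)\,dp
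=\frac{\eta}{2nb}\bigl(\theta_i^2-(a-\theta_i)^2\bigr).
\end{equation}

\noindent$(i)$ By (\ref{eq:groves}) and (\ref{eq:strict}), for $i\ge2$ the
truth is the unique best response to any fixed announcements of the others. So
player $n$ is truthful after every history. His announcement then does not
depend on that of player $n-1$, who is therefore truthful as well. The claim
follows by backward induction.

\smallskip\noindent$(ii)$ Let $a$ be sensible. By Theorem~\ref{thm:seq} and
(\ref{eq:strict}), $\frac{\eta}{2nb}(a-\theta_1)^2\le\varepsilon_n=nb\,\eta^3$.
Hence $|a-\theta_1|\le\sqrt2\,nb\,\eta$. By (\ref{eq:lie}) this bounds the loss
of welfare in the main branch. In the other branch the loss is at most $nb$. So
the average loss is at most $(\sqrt2+1)nb\,\eta\le5n^{5/3}2^{-n/3}b$.
\HB

\section{Comments on optimality}\label{sec:opt}

Let $\ell:=\min(\frac cn,\,b-\frac cn)$ be the distance from the cost share to
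the nearer end of $[0,b]$. Thus $\ell=b/n$ if $c=b$, and $\ell=b/2$ if
$c=nb/2$. The next result shows that the bounds on the deficit and on the gain
from lying in Theorems~\ref{thm:replica} and~\ref{thm:seq} are optimal up to a
factor polynomial in $n$ and $b/\ell$.

\begin{theorem}\label{thm:lower}
Consider the public project problem with its efficient decision rule.
\begin{enumerate}
\item For every Groves mechanism there is a distribution $F$ such that
$|\E_F\Delta|\ge2^{-n-1}\ell$.
\item Suppose that in a budget balanced direct mechanism no type of any player
gains more than $\varepsilon$ in expectation by a false announcement, whenever
the others are truthful and their types are i.i.d. Then
$\varepsilon\ge2^{-n-1}\ell/n$.
\end{enumerate}
\end{theorem}

Part $(ii)$ also applies to sequential versions of direct mechanisms, since a
player may ignore what he hears.

One may wonder whether the belief of the first player is needed at all, given
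that we tolerate a small loss of welfare. It is. In the following theorem a
\df{randomized direct mechanism} specifies an arbitrary probability of carrying
out the project, together with expected taxes. Incentive compatibility and
feasibility are required only in expectation over its lottery.

\begin{theorem}\label{thm:dsic}
There is an absolute constant $\gamma>0$ with the following property. Let $F$
be the symmetric triangular distribution on $[\frac cn-\ell,\frac cn+\ell]$. In
every feasible and incentive compatible randomized direct mechanism for the
public project problem, the expected social welfare under truth-telling is at
most $\E_FS-\gamma\ell/\sqrt n$.
\end{theorem}

In particular, in the setting of \cite{AE09} every such mechanism loses at
least $\gamma n^{-3/2}c$ at some type profile. Under the assumptions of
Theorem~\ref{thm:expost} the perturbed mechanism loses at most
$5n^{5/3}2^{-n/3}c$ at each of them.

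\section{Other beliefs and other decision problems}\label{sec:ext}

The proof of Lemma~\ref{lem:key} uses an exact identity for identically
distributed types. Still, the replica mechanism tolerates differences between
the distributions that do not shrink with $n$.

\begin{theorem}\label{thm:beliefs}
Consider the replica mechanism for the public project problem, and let the
types be independent with distributions $F_1,\ldots,F_n$.
\begin{enumerate}
\item If all but at most $k$ of the $F_j$ are within total variation distance
$1/50$ of one distribution, then $|\E\Delta|\le5\cdot26^k\,n^3(3/4)^n\,b$.
\item If at least $k$ of the $F_j$ have densities bounded by $\Lambda/b$, then
$|\E\Delta|\le Cn^3e^{-\gamma k/\Lambda^2}b$, where $C,\gamma>0$ are absolute
constants.
\end{enumerate}
\end{theorem}

The remaining distributions are arbitrary, so $F_1$ may be concentrated on any
announcement of player~1. Hence the corresponding beliefs, and their mixtures,
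are $\varepsilon$-flat with $\varepsilon$ twice the stated bound, and
Lemma~\ref{lem:flat} applies to them.

Next, consider a \df{choice among $m$ alternatives}, where $m\ge2$,
$D=\{1,\ldots,m\}$, $\Theta_i=[0,b]^m$, $v_i(d,\theta_i)$ is the $d$th
coordinate of $\theta_i$, and $f$ is efficient. Then
$S(\theta)=\psi(\sum_i\theta_i)$ with $\psi(x):=\max_dx_d$. We define the
replica mechanism by the same formulas as before.

\begin{theorem}\label{thm:many}
For a choice among $m$ alternatives the replica mechanism satisfies
$|\E_F\Delta|\le6m^mn^2\,2^{-n}b$ for every distribution $F$ on $[0,b]^m$.
Theorem~\ref{thm:seq} holds with $3m^m\varepsilon_n$ in place of
$\varepsilon_n$.
\end{theorem}

So the bounds are $2^{-(1-o(1))n}b$ as long as $m=o(n/\log n)$. Some
restriction on $m$ is necessary.

\begin{note}\label{not:shamir}
For every $n\ge2$ there is an $m$ such that each Groves mechanism for a choice
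among $m$ alternatives has $|\E_F\Delta|\ge(n-1)b/4$ for some $F$.
\end{note}

\section{Concluding remarks}\label{sec:conc}

Sequential announcements can remove the deficit of the public project problem
altogether, with selfish and forward-looking players and without a prior. If
the first player has a conditionally i.i.d.\ belief, the price is an
exponentially small loss of welfare.

The mechanisms have limitations. They are not pay only and, like the pivotal
mechanism for this problem, they may leave a player with negative final
utility. The deficit of the replica mechanism is small only in expectation. So
the first player bears a risk, bounded in Theorem~\ref{thm:replica}$(ii)$, and
his risk neutrality matters. The taxes are sums of exponentially many terms.
For integer types they can be computed in time polynomial in $n$ and $b$, by
dynamic programming over the partial values of $\sum_jw_j$, $z(w)$ and
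$w\cdot\theta$.

We leave three questions open. Can the factor $m^m$ in Theorem~\ref{thm:many}
be replaced by a polynomial in $m$? Can the rate $2^{-n}$ be attained by a
Groves mechanism with taxes of order $b$? What is the best exponent in
Theorem~\ref{thm:expost}, for which we have no matching lower bound?

\section*{Appendix}

This appendix contains the proofs of Theorems~\ref{thm:replica}$(ii)$,
\ref{thm:lower}, \ref{thm:dsic}, \ref{thm:beliefs} and~\ref{thm:many}, and of
Note~\ref{not:shamir}. We begin with two lemmas about $K$ and the polynomials
\[
K_i(Z):=-\sum_{w\in W:\,w_i=0}\frac n{z(w)}\,\kappa(w)\,
Z_1^{w_1}\cdots Z_n^{w_n}.
\]

The \df{transform} of a random variable $Y$ of modulus $1$ is the function
$u\mapsto\E\frac{1+uY}{1-uY}$ on the open unit disc. Let $Z_1,\ldots,Z_n$ be
independent, possibly constant, random variables of modulus $1$ with transforms
$H_1,\ldots,H_n$. We claim that
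\begin{align}
\E K&=(n+1)\,[u^n]\int_0^1\prod_{j=1}^n\frac{sH_j(u)-1}{2}\,ds,
\label{eq:intK}\\
\E K_i&=\frac n2\,[u^n]\int_0^1\prod_{j\ne i}\frac{sH_j(u)-1}{2}\,ds.
\label{eq:intKi}
\end{align}
Indeed, the $j$th factor equals $s\sum_{l\ge1}\E[Z_j^l]u^l-\frac{1-s}2$. Expand
the products. The term of a vector $w$ with $z$ zeros gets in (\ref{eq:intK})
the coefficient
\[
(n+1)\Bigl(-\frac12\Bigr)^z\int_0^1s^{n-z}(1-s)^z\,ds=\kappa(w).
\]
If $w_i=0$, it gets in (\ref{eq:intKi}) the coefficient
\[
\frac n2\Bigl(-\frac12\Bigr)^{z-1}\int_0^1s^{n-z}(1-s)^{z-1}\,ds
=-\Bigl(-\frac12\Bigr)^{z}\binom{n-1}{z-1}^{-1}=-\frac nz\,\kappa(w).
\]

\begin{lemma}\label{lem:bounded}
If $|Z_1|=\cdots=|Z_n|=1$, then $|K(Z)|\le2$ and $|K_i(Z)|\le\sqrt{\pi n}$.
\end{lemma}

\Proof
Fix $s\in(0,1)$ and let $r:=\sqrt{(1-s)/(1+s)}$. For $u=r\zeta$ with
$|\zeta|=1$ we have
\begin{equation}\label{eq:blaschke}
\frac12\Bigl(s\,\frac{1+uZ_j}{1-uZ_j}-1\Bigr)
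=\frac{1+s}{2}\cdot r\cdot\frac{\zeta Z_j-r}{1-r\zeta Z_j},
\end{equation}
and the last fraction has modulus $1$. For each $s$ apply Cauchy's estimate on
the circle $|u|=r$ to the integrands of (\ref{eq:intK}) and (\ref{eq:intKi}).
With $y:=(1+s)/2$, so that $r^2=(1-y)/y$, we get
\begin{align*}
|K|&\le2(n+1)\int_{1/2}^1y^n\,dy\le2,\\
|K_i|&\le n\int_{0}^1y^{n-1/2}(1-y)^{-1/2}\,dy
=\pi n\binom{2n}{n}4^{-n}\le\sqrt{\pi n}.
\end{align*}
\HB

\begin{lemma}\label{lem:close}
\begin{enumerate}
\item Let $Z_1,\ldots,Z_n$ be independent with transforms $H_j$, and let $G$ be
a transform. Suppose that for all but at most $k$ indices $j$ we have
$|H_j-G|\le1/5$ on the circle $|u|=2/3$. Then
$|\E K|\le5\cdot26^k(n+1)(3/4)^n$.
\item If $|Z_j|=1$ and $|Z_j-1|\le\rho\le1/60$ for all $j$, then
\[
|K(Z)|\le5(n+1)(3/4)^n,\qquad
\Bigl|K_i(Z)-\prod_{j\ne i}Z_j\Bigr|\le2\rho+5n(3/4)^n.
\]
\end{enumerate}
\end{lemma}

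\Proof
Let $J$ be a set of $N$ players. The product $\prod_{j\in J}(sH_j-1)/2$ is a
polynomial in $s$, and $G$ has no zeros in the disc. So we may split its
integral over $[0,1]$ at the complex point $1/G(u)$. This writes the integral
as $A_1+A_2$, where
\begin{align*}
A_1&:=\frac{2^{-N}}{G}\int_0^1\prod_{j\in J}
\Bigl(\sigma\frac{H_j}{G}-1\Bigr)d\sigma,\\
A_2&:=\Bigl(1-\frac1G\Bigr)\int_0^1\prod_{j\in J}
\frac{\bigl(1-\sigma(1-1/G)\bigr)H_j-1}{2}\,d\sigma
\end{align*}
are analytic in the disc. Write $G=1+2gu+O(u^2)$. Since
$H_j=1+2u\,\E Z_j+O(u^2)$,
\begin{equation}\label{eq:A2}
A_2=2g\,u^{N+1}\int_0^1\prod_{j\in J}(\E Z_j-\sigma g)\,d\sigma+O(u^{N+2}).
\end{equation}
On the circle $|u|=2/3$ every transform has real part at least $1/5$ and
modulus at most $5$. So there each factor $\sigma H_j/G-1$ has modulus at most
$26$. If $|H_j-G|\le1/5$, its modulus is at most $1$, because it is a convex
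combination of $-1$ and $(H_j-G)/G$. Under the assumption of $(i)$, Cauchy's
estimate therefore gives
\begin{equation}\label{eq:A1}
|[u^n]A_1|\le5\cdot26^k\,2^{-N}(3/2)^n.
\end{equation}

\noindent$(i)$ Take $N=n$. Then $[u^n]A_2=0$ by (\ref{eq:A2}), and the claim
follows from (\ref{eq:intK}) and (\ref{eq:A1}).

\smallskip\noindent$(ii)$ Take $G=(1+u)/(1-u)$, so $g=1$. For $|u|=2/3$,
\[
|H_j-G|=\frac{2|u|\,|Z_j-1|}{|1-uZ_j|\,|1-u|}\le12\rho\le\frac15 .
\]
The bound on $K$ is thus $(i)$ with $k=0$. For $N=n-1$, formulas
(\ref{eq:intKi}), (\ref{eq:A2}) and (\ref{eq:A1}) show that $K_i$ is within
$5n(3/4)^n$ of
\[
n\int_0^1\prod_{j\ne i}(Z_j-\sigma)\,d\sigma
=\Bigl(\prod_{j\ne i}Z_j\Bigr)\cdot
n\int_0^1\prod_{j\ne i}(1-\sigma\bar Z_j)\,d\sigma .
\]
Each $1-\sigma\bar Z_j$ is within $\sigma\rho$ of $1-\sigma$, and
$n\int_0^1(1-\sigma)^{n-1}d\sigma=1$. So the second factor on the right differs
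from $1$ by at most
\[
n\int_0^1\bigl((1-\sigma+\sigma\rho)^{n-1}-(1-\sigma)^{n-1}\bigr)d\sigma
=\frac{1-\rho^n}{1-\rho}-1\le2\rho .
\]
\HB

\ProofOf{Theorem \ref{thm:replica}$(ii)$}
All implied constants are absolute. Call an index $k$ in (\ref{eq:fourier})
\df{low} if $|k|\le n/100$, and \df{high} otherwise. By (\ref{eq:fourier}) the
sum of $|a_k|$ over the high indices is $O(b)$. For a low index the numbers
$Z_j=e^{\ii\omega_k\theta_j}$ satisfy $|Z_j-1|\le\pi|k|/(2n)<1/60$. We use
Lemma~\ref{lem:bounded} for the high indices and Lemma~\ref{lem:close}$(ii)$
for the low ones. By (\ref{eq:DK}),
\[
|\Delta(\theta)|\le(n-1)\bigl(O(b)+5(n+1)(3/4)^n\,nb\bigr)=O(nb).
\]
Similarly,
$\hat S_i=\sum_ka_kK_i(e^{\ii\omega_k\theta_1},\ldots,e^{\ii\omega_k\theta_n})$,
so
\[
\Bigl|\hat S_i-\psi\Bigl(\sum_{j\ne i}\theta_j\Bigr)\Bigr|
\le O(\sqrt n\,b)+\sum_{0<|k|\le n/100}\frac{4nb}{\pi^2k^2}\cdot\frac{\pi|k|}{n}
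+5n^2(3/4)^nb=O(\sqrt n\,b).
\]
Since $|S(\theta)-\psi(\sum_{j\ne i}\theta_j)|\le b$, we get
$|S-\hat S_i|=O(\sqrt n\,b)$. Finally,
\[
t_i(\theta)=\frac{S(\theta)}{n}-v_i(f(\theta),\theta_i)
+\frac{n-1}{n}\bigl(S(\theta)-\hat S_i(\theta_{-i})\bigr),
\]
and the first two terms are at most $b$ in absolute value.
\HB

\ProofOf{Theorem \ref{thm:lower}}
Let $q:=\lfloor n/2\rfloor$, $\alpha:=(c-q\ell)/n$ and $\beta:=\alpha+\ell$.
Both $\alpha$ and $\beta$ lie in $[0,b]$. Let $F_p$ yield $\beta$ with
probability $p$ and $\alpha$ otherwise. If $k$ players have type $\beta$ and
the others have type $\alpha$, then $S=\ell\max(k-q,0)$. Hence $\E_{F_p}S$ is a
polynomial in $p$ of degree at most $n$. Its coefficient of $p^n$ is the $n$th
forward difference at $0$ of the sequence $\ell\max(k-q,0)$. The second
difference of this sequence is $\ell$ at $k=q-1$ and $0$ elsewhere. So this
coefficient has the absolute value
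$\ell\binom{n-2}{q-1}\ge2^{n-2}\ell/(n-1)$. By Chebyshev's Theorem, for every
real polynomial $Q$ of degree less than $n$,
\begin{equation}\label{eq:cheb}
\max_{p\in[0,1]}\bigl|(n-1)\E_{F_p}S+Q(p)\bigr|\ge2^{-n-1}\ell .
\end{equation}

\noindent$(i)$ Use (\ref{eq:deficit}) and take $Q(p):=\sum_i\E_{F_p}h_i$.

\smallskip\noindent$(ii)$ Put
$g_i(\theta):=t_i(\theta)-\sum_{j\ne i}v_j(f(\theta),\theta_j)$. Budget balance
means that $\sum_ig_i=-(n-1)S$. Let $Q_i(a,p):=\E_{F_p}g_i(a,\theta_{-i})$,
which is a polynomial in $p$ of degree less than $n$. Fix $i$ and $p$, and let
$L(x,a)$ be the expectation of the left-hand side of (\ref{eq:lie}) when
$\theta_i=x$. Computing the gain of type $x$ from announcing $a$ as in
Lemma~\ref{lem:flat}, we obtain
\[
Q_i(a,p)-Q_i(x,p)\le\varepsilon+L(x,a).
\]
Let $a\in(\alpha,\beta)$. For $\theta_{-i}\in\{\alpha,\beta\}^{n-1}$ the number
$\alpha+\sum_{j\ne i}\theta_j-c$ is an integer multiple of $\ell$. So the
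decision $f(a,\theta_{-i})$ is efficient both for type $\alpha$ and for type
$\beta$, that is, $L(\alpha,a)=L(\beta,a)=0$. Also $L(a,\beta)\le\beta-a$ by
(\ref{eq:lie}). Passing from $\alpha$ to $a$ and from $a$ to $\beta$, we get
$Q_i(\beta,p)-Q_i(\alpha,p)\le2\varepsilon+\beta-a$. Let $a$ tend to $\beta$,
and then repeat the argument with the roles of $\alpha$ and $\beta$ exchanged.
This yields $|Q_i(\beta,p)-Q_i(\alpha,p)|\le2\varepsilon$.

Consequently $\E_{F_p}g_i=(1-p)Q_i(\alpha,p)+pQ_i(\beta,p)$ is within
$\varepsilon$ of $\frac12(Q_i(\alpha,p)+Q_i(\beta,p))$. Let $Q(p)$ be the sum
of the latter polynomials over $i$. Then
$|(n-1)\E_{F_p}S+Q(p)|\le n\varepsilon$ for all $p\in[0,1]$, and
(\ref{eq:cheb}) gives the claim.
\HB

\ProofOf{Theorem \ref{thm:dsic}}
Measure money in units of $\ell$, and put $x_i:=(\theta_i-\frac cn)/\ell$ and
$X:=\sum_ix_i$, so that $S=\max(X,0)$. The $x_i$ are independent, with density
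$1-|y|$ on $[-1,1]$ and characteristic function
$\varphi(\omega)=\bigl(\frac{\sin(\omega/2)}{\omega/2}\bigr)^2$. The density of
$X$ is bounded by $p_0:=\frac1{2\pi}\int_{\mathbb R}\varphi^n$. As $X$ has
variance $n/6$, we have $\Pr(|X|\le\sqrt n)\ge5/6$, and so
$p_0\ge5/(12\sqrt n)$.

Let $q(x)$ be the probability of carrying out the project, and let
$U_i(x):=q(x)x_i+t_i(x)$. Let $\lambda(x):=S-\sum_iU_i(x)$ be the loss of
welfare, and $r(x):=q(x)-\mathbf 1[X\ge0]$ the error in the decision. By
feasibility $\lambda\ge S-qX=|X|\,|r|$. We may assume that $\E\lambda$ is
finite. We bound $|\E[S\Phi]|$ from both sides, where $\Phi:=e^{2\pi\ii X}$.

\smallskip\noindent\emph{Upper bound.}
By incentive compatibility $U_i$ is convex in $x_i$ with subgradient $q$.
Likewise $S$ is convex in $x_i$ with subgradient $\mathbf 1[X\ge0]$. Hence
\[
U_i-S=g_i(x_{-i})+I_i(x),\qquad I_i(x):=\int_0^{x_i}r(y,x_{-i})\,dy,
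\]
for some function $g_i$. With $g:=\sum_ig_i$, summation over $i$ gives
\begin{equation}\label{eq:sum}
(n-1)S+g+\sum_iI_i=-\lambda .
\end{equation}
In particular $g$ is integrable. We claim that $\E[g\Phi]=0$. Let $x'$ be an
independent copy of $x$. Since each $g_i$ omits a variable,
$\sum_{J\subseteq\{1,\ldots,n\}}(-1)^{|J|}g(x'_J,x_{-J})=0$. Multiply this by
$\Phi=\prod_je^{2\pi\ii x_j}$ and take expectations. All terms with
$J\ne\emptyset$ vanish because $\varphi(2\pi)=0$, which proves the claim.

A point $y\in[-1,1]\setminus\{0\}$ lies between $0$ and $x_i$ with probability
$(1-|y|)^2/2\le(1-|y|)/2$. Hence $\E|I_i|\le\frac12\E|r|$. Further, for every
$\tau>0$ we have $\E|r|\le\Pr(|X|\le\tau)+\E\lambda/\tau$. As $n\ge2$,
(\ref{eq:sum}) now yields
\begin{equation}\label{eq:upper}
|\E[S\Phi]|\le\E\lambda+\E|r|\le(1+1/\tau)\,\E\lambda+2\tau p_0 .
\end{equation}

\noindent\emph{Lower bound.}
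By the symmetry of $X$, the real part of $\E[S\Phi]$ is
$\frac12\E[|X|\cos2\pi X]$. We have
$|X|=\frac1\pi\int_{\mathbb R}(1-\cos\omega X)\,\omega^{-2}d\omega$ and
\[
\E[(1-\cos\omega X)\cos2\pi X]
=-\tfrac12\bigl(\varphi(\omega+2\pi)^n+\varphi(\omega-2\pi)^n\bigr).
\]
Since $\varphi$ is even and nonnegative, it follows that
\[
|\E[S\Phi]|\ge\frac1{2\pi}\int_{\mathbb R}
\frac{\varphi(\omega)^n}{(\omega+2\pi)^2}\,d\omega
\ge\frac{1}{16\pi^2}\cdot\frac1{2\pi}\int_{-2\pi}^{2\pi}\varphi^n .
\]
For $\omega\in[0,2\pi]$ and $k\ge1$ we have
$\varphi(\omega+2\pi k)\le\varphi(\omega)/(k+1)^2$. So $[-2\pi,2\pi]$ carries
at least half of $\int_{\mathbb R}\varphi^n$, and
$|\E[S\Phi]|\ge p_0/(32\pi^2)\ge p_0/320$.

Take $\tau=1/1280$ in (\ref{eq:upper}). Then $1281\,\E\lambda\ge p_0/640$,
which together with $p_0\ge5/(12\sqrt n)$ proves the theorem.
\HB

\ProofOf{Theorem \ref{thm:beliefs}}
By (\ref{eq:fourier}) and (\ref{eq:DK}), $|\E\Delta|$ is at most $(n-1)nb$
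times the supremum of $|\E K(Z)|$ over the frequencies $\omega$ in
(\ref{eq:fourier}), where $Z_j:=e^{\ii\omega\theta_j}$.

\smallskip\noindent$(i)$ Let $F$ be the distribution in question and $G$ the
transform of $e^{\ii\omega y}$ for $y$ drawn from $F$. For $|u|=2/3$ and
$|Y|=1$ we have $|\frac{1+uY}{1-uY}|\le5$. So if $F_j$ is within distance
$1/50$ of $F$, then $|H_j-G|\le2\cdot5/50=1/5$ on this circle. Now apply
Lemma~\ref{lem:close}$(i)$.

\smallskip\noindent$(ii)$ If $|\omega|b\le\pi/200$, then
$|K|\le5(n+1)(3/4)^n$ by Lemma~\ref{lem:close}$(ii)$. So let
$|\omega|b>\pi/200$, and let $F_j$ have a density bounded by $\Lambda/b$. With
respect to the uniform distribution on the unit circle, $Z_j$ has a density
bounded by
\[
\frac\Lambda b\cdot\frac{2\pi}{|\omega|}
\Bigl(\frac{|\omega|b}{2\pi}+1\Bigr)\le401\Lambda .
\]
For $s\ge3/5$ we have $r\le1/2$ in (\ref{eq:blaschke}). The map
$Z\mapsto(\zeta Z-r)/(1-r\zeta Z)$ is then a bijection of the circle whose
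derivative has modulus at least $(1-r)/(1+r)\ge1/3$. So the image $Y_j$ of
$Z_j$ has a density bounded by $\Lambda':=1203\Lambda$. The angle between $Y_j$
and any fixed direction is therefore at least $\pi/(2\Lambda')$ with
probability at least $1/2$. Hence
\[
|\E Y_j|\le\frac12+\frac12\cos\frac{\pi}{2\Lambda'}
=1-\sin^2\frac{\pi}{4\Lambda'}\le1-\frac1{4\Lambda'^2}.
\]
Now estimate (\ref{eq:intK}) as in Lemma~\ref{lem:bounded}, using this bound
for $k$ of the factors when $s\ge3/5$. We obtain
\[
|\E K|\le(n+1)\int_0^{3/5}\Bigl(\frac{1+s}2\Bigr)^nds+2e^{-k/(4\Lambda'^2)}
\le2(4/5)^n+2e^{-k/(4\Lambda'^2)}.
\]
Since $k\le n$ and $\Lambda\ge1$, the claim follows.
\HB

\ProofOf{Theorem \ref{thm:many}}
Let $B:=nb$, and let $\chi$ be the function of period $2B$ that equals $1$ on
$[0,B)$ and $0$ on $[-B,0)$. For $x\in[0,B]^m$,
\[
\max_dx_d=B-V(x),\qquad
V(x):=\int_{-B}^{B}\chi(y)\prod_{d=1}^m\chi(y-x_d)\,dy .
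\]
Let $\mu(k)$ be the modulus of the $k$th Fourier coefficient of $\chi$. So
$\mu(0)=1/2$, $\mu(k)=1/(\pi|k|)$ for odd $k$, and $\mu(k)=0$ otherwise. The
function $V$ is continuous and has period $2B$ in each variable. Its Fourier
coefficient at $(k_1,\ldots,k_m)$ has modulus
$2B\mu(k_1+\cdots+k_m)\prod_d\mu(k_d)$. The sum of these moduli is $2B$ times
the value at $0$ of the convolution of $m+1$ copies of $\mu$. By Young's
inequality with $p:=1+1/m$, this value is at most
\[
\|\mu\|_p^{m+1}=\Bigl(\sum_k\mu(k)^p\Bigr)^m
\le\Bigl(\frac12+\frac2\pi\Bigl(1+\frac m2\Bigr)\Bigr)^m\le m^m .
\]
So on $[0,nb]^m$ the function $\psi$ is a series in the exponentials
$e^{\ii\langle\omega,x\rangle}$ whose coefficients have total modulus at most
$3m^mnb$. For each $\omega$ apply Lemma~\ref{lem:key} to
$Z_j:=e^{\ii\langle\omega,\theta_j\rangle}$. By (\ref{eq:replica}),
$|\E_F\Delta|\le(n-1)\cdot3m^mnb\cdot2^{1-n}$. The second claim follows from
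Lemmas~\ref{lem:flat} and~\ref{lem:markov}.
\HB

\ProofOf{Note \ref{not:shamir}}
We use the idea of Shamir's secret sharing scheme \cite{Sha79}. Take a prime
$q\ge n^2$. Let the alternatives be the polynomials of degree at most $n-2$
over the field with $q$ elements. Associate with each point $(x,y)$ the type
that values $d$ at $b$ if $d(x)=y$, and at $0$ otherwise. For a polynomial $P$,
let $F_P$ be the distribution of the type of $(x,P(x))$ for a uniformly
chosen $x$.

We compare two experiments. In the first, $P$ is uniform among the polynomials
of degree at most $n-2$, and in the second among those of degree at most $n-1$.
In both, $n$ types are then drawn independently from $F_P$. The values of $P$
at any $n-1$ distinct points are independent and uniform in both experiments.
So each $h_i(\theta_{-i})$ has the same expectation in both.

In the first experiment $S=nb$. In the second, with probability at least
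$1-(\binom n2+1)/q\ge1/2$, the $n$ points are distinct and $P$ has degree
$n-1$. In that case $S\le(n-1)b$, and otherwise $S\le nb$. By
(\ref{eq:deficit}) the two expected deficits differ by at least $(n-1)b/2$.
Hence $|\E_{F_P}\Delta|\ge(n-1)b/4$ for some $P$.
\HB

\end{document}
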